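# A Sharp Excess Threshold for Deterministic Online Integral Generalized Flows and Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow in a network with gains is to be moved in whole packets while supplies arrive one at a time. We determine how much extra excess a deterministic online algorithm must be allowed to leave at the nodes in order to avoid heavy rerouting. The threshold is one packet.

Below it, polynomial rerouting can be forced even when an integral flow that needs no allowance exists at all times. For every integer $h\ge1$ and every $\eta>0$, a deterministic algorithm that schedules arriving jobs on unrelated machines with competitive ratio less than $2-1/(h+1)$ makes $\Omega(n^{1/h-\eta})$ reassignments per job on some sequences of $n$ jobs, whatever its running time. Hence $2$ is the exact threshold ratio for deterministic algorithms with subpolynomial amortized recourse.

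Above it, $1+\epsilon$ packets suffice in every network that remains fractionally feasible, if storage limits and arc capacities are also relaxed by a factor $1+\epsilon$ (the capacities rounded up). We maintain an integral flow that costs at most $1+\delta$ times the fractional optimum, with total rerouting $O(1/(\epsilon\delta))$ times that optimum. This takes pseudo-polynomial time, and polynomial time if one more packet is allowed.

**Key Words:** Generalized flows, integral flows, node excess, online algorithms, recourse, unrelated machines, lower bounds.

## 1 Introduction

In the *online integral generalized flow problem*, every arc $a$ of a directed network carries a whole number of unit packets, and each packet delivers $\gamma(a)$ units to the head of $a$. Supplies arrive over time. After each arrival, all supply must be routed to the sink or to nodes that can store it. Earlier decisions may be revised, but adding or removing a packet on $a$ costs $c(a)$, and the total paid is called the *recourse*. Gains make exact conservation impossible in general, so nodes must be allowed some excess beyond their storage limits. We ask how large this allowance has to be for the recourse to stay comparable to the cost of one optimal flow.

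Integer generalized networks have long been used as planning models; see Glover, Hultz, Klingman and Stutz [4]. The best-known example is scheduling on unrelated machines, where packets are jobs and gains are processing times. If the optimal makespan is $T$, a packet has size at most $T$, and an allowance of $\alpha$ packets corresponds to makespan $(1+\alpha)T$. Offline, Lenstra, Shmoys and Tardos [11] obtained the ratio $2$ and proved that ratios below $3/2$ are NP-hard.

For divisible flow and known supplies, the highest-gain augmenting path method goes back to Onaga [13]. Goldberg, Plotkin and Tardos [5] gave the first polynomial combinatorial algorithms. Goldfarb, Jin and Orlin [7], whose paper is our starting point, made Onaga's method polynomial by sending fixed amounts of flow and leaving bounded remainders at nodes and arcs. Strongly polynomial algorithms have since been found for the maximum flow version [12], [17] and for the minimum cost version [3].

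The online problem is less well understood. Without reassignments, the best competitive ratio for scheduling is logarithmic [1], [2]. With a constant number of reassignments per job, Gupta, Kumar and Stein [9] obtained a doubly logarithmic ratio for restricted assignment. They also treated online flows without gains. Krishnaswamy, Li and Suriyanarayana [10] treated *fractional* generalized flows. By rounding these, they obtained a deterministic $(2+\epsilon)$-competitive algorithm for unrelated machines with $O(\epsilon^{-5}\log(1/\epsilon)\log n)$ reassignments per job, where $n$ is the number of jobs. Their constant $2$ comes from rounding a linear program. This leaves open whether an algorithm with unlimited computing time could do better with similar recourse.

We prove that it cannot. For every $\eta>0$, a deterministic algorithm with ratio below $2-1/(h+1)$ needs $\Omega(n^{1/h-\eta})$ reassignments per job (Theorem 1). Thus the exponent is essentially at least $1$ below ratio $3/2$, at least $1/2$ below $5/3$, at least $1/3$ below $7/4$, and positive below every constant less than $2$. No complexity assumption is involved.

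We also show that this obstruction disappears just above one packet, in arbitrary networks and with costs (Theorem 2). If capacities and storage limits are relaxed as in the abstract, an allowance of $1+\epsilon$ packets lets us keep an integral flow of nearly minimum cost, with recourse within a constant factor of that cost. The constant does not depend on the size of the network or on its gains. A second algorithm uses $2+\epsilon$ packets and runs in polynomial time (Theorem 3).

Two earlier lower bounds are related to ours. Grove, Kao, Krishnan and Vitter [8] showed that online perfect matching needs $\Omega(\log n)$ changes per arrival. This applies to every ratio below $2$, and it is the strongest earlier bound we know of for arriving jobs. A polynomial bound is proved in [10] for jobs that can also depart. In our instances no job departs.

Section 2 fixes the model, and Section 3 recalls the two algorithms on which we build. The lower bound is proved in Section 4. Sections 5 and 6 contain the two algorithms, and Section 7 lists open questions.

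## 2 Preliminaries

Let $G=(V,E)$ be a directed network without loops, with a sink $s$ that no arc leaves. Each arc $a$ has a gain $\gamma(a)>0$, a finite capacity $u(a)\ge0$ and a cost $c(a)>0$. Each node $v\ne s$ has a supply $d(v)\ge0$ and a *storage limit* $b(v)\ge0$; for a transshipment node, $b(v)=0$. All data are rational. Sums and conditions over nodes always omit $s$.

A *flow* is a function $g:E\to R_{\ge0}$. Its cost is $c(g)=\sum_a c(a)g(a)$, and its *excess* at $v$ is
$$e_g(v)=d(v)+\sum_{a\text{ enters }v}\gamma(a)g(a)-\sum_{a\text{ leaves }v}g(a).$$
It is *feasible* if $g\le u$ and $0\le e_g(v)\le b(v)$ for all $v$.

Every node has a given *packet size* $D(v)>0$. We require that $D(v)\ge\gamma(a)$ for every arc $a$ that ever enters $v$, and that $D(v)\ge1$ if an arc leaves $v$. Adding or removing one packet on an arc therefore changes $e_g(v)$ by at most $D(v)$. A node may be declared *plain* if $b(v)=0$, $D(v)=1$, its supply is always an integer, and all arcs that ever enter it have gain $1$. An integral flow has integral excess at plain nodes.

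Initially all supplies are zero and $g_0=0$. At time $t=1,2,\dots$, either the supply of a node increases, or a new node arrives together with its supply and its outgoing arcs. The algorithm then chooses an integral flow $g_t$. We assume that a feasible, possibly fractional, flow exists at every time $t$, and we write $C_t$ for the minimum cost of such a flow. The recourse up to time $t$ is
$$\Gamma_t=\sum_{i=1}^t\sum_{a}c(a)\,|g_i(a)-g_{i-1}(a)|.$$
Flows, supplies, excesses and labels are taken to be zero on arcs and nodes that have not yet arrived.

In *online load balancing on unrelated machines*, job $j$ arrives with a processing time $p_{ij}$ for each machine $i$ that can run it. The algorithm maintains an assignment of all jobs seen so far. The *load* of a machine is the total processing time assigned to it, and the *makespan* is the largest load. An algorithm has competitive ratio at most $1+\alpha$ if its makespan is always at most $1+\alpha$ times the optimum for the current jobs.

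Suppose that the jobs can be scheduled with makespan $1$, and discard all pairs with $p_{ij}>1$. The *scheduling network* has a plain node with unit supply for each job, a node with $b=D=1$ for each machine, and an arc $(j,i)$ with gain $p_{ij}$, capacity $1$ and cost $1$. For $\alpha<1$, the integral flows with $0\le e_g(v)\le b(v)+\alpha D(v)$ for all $v$ are exactly the schedules of makespan at most $1+\alpha$. After $n$ arrivals $C_n=n$, and $\Gamma_n$ equals $n$ plus twice the number of reassignments.

## 3 Excess Scaling and Cheapest Augmentations

The algorithms of Goldfarb, Jin and Orlin [7] work in phases. In a phase, each augmentation tries to move a fixed relabeled amount $\Delta$ toward the sink. Whatever cannot be moved stays behind, and by the end of the phase each node and arc holds less than $\Delta$. The node labels only increase. The remainders do no lasting harm, because the next phase uses a smaller $\Delta$. With indivisible packets there is no next phase, and the remainders become part of the solution.

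The fractional online algorithms of [9] and [10] send each new supply along cheapest augmenting paths. Their labels are the costs of disposing of one unit from each node, and these also only increase. The recourse is therefore bounded in terms of the final labels, and duality bounds those when the capacities have some slack. Integrality for unrelated machines is obtained in [10] by a separate online rounding step, which is specific to scheduling and loses a logarithmic factor.

Our algorithms combine the bounded remainders of [7] with the duality argument of [9] and [10]. The remainder at a node may fluctuate any number of times, but it stays in a fixed window while the label moves in one direction. Summation by parts then charges all of its fluctuations to the width of the window times the final label. We first show that the allowance cannot be less than a packet.

## 4 A Lower Bound Below One Packet

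Fix an integer $h\ge1$ and numbers $0\le\alpha<h/(h+1)$ and $\eta>0$. Consider a deterministic algorithm that keeps all loads at most $1+\alpha$ as long as the jobs can be scheduled with makespan at most $1$.

In our instance, one large job must displace more than a $1/(h+1)$ fraction of the small jobs on whichever machine it uses, and each of these is large on its only other machine. A similar device appears in the integrality gap of Verschae and Wiese [18]. The new ingredient is that making room for a displaced job has one of $h+1$ widely separated costs. The algorithm must use at least two cost levels at once. The adversary blocks only the cheapest level in use, and a Reed–Solomon code [14] prevents the algorithm from reusing its more expensive work.

Choose a multiple $k$ of $h$ with $k\ge2/\eta$. Since $(1-\alpha)(h+1)>1$, we can choose a positive integer $\rho$ such that $r=(h+1)\rho$ satisfies
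$$(1-\alpha)r\ge\rho+k.\tag{1}$$
These are constants. Let $q\ge r$ be a prime, which will tend to infinity, and put $M=q^k$ and $R=q^{k/h}$.

Let $X$ be the set of the $M$ polynomials of degree less than $k$ over $Z_q$. Two distinct members of $X$ agree at fewer than $k$ of the points $0,\dots,r-1$. Split these points into blocks $I_0,\dots,I_h$ of size $\rho$.

Identify $X$, in any way, with the leaves of a complete $R$-ary tree of height $h$. A tree node $v$ of depth $l$ has *weight* $w(v)=R^{h-l}$, the number of leaves below it. Every tree node counts as its own ancestor.

The following jobs arrive first, in any order.

* **Edge jobs.** For each tree node $v$, of depth $l$ say, and each $i\in I_l$, there is a *spider* $S(v,i)$. It is a graph made of a center and $q$ paths of $w(v)$ edges each, which start at the center and are otherwise disjoint. The far ends of the paths are its *tips*, and they are indexed by $Z_q$. Every vertex of a spider is a machine. Every edge is a job that can run on either of its ends, in time $1$.

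* **Probes.** For each $x\in X$ there are a machine $A_x$ and $r$ jobs $(x,i)$, $0\le i<r$. Let $i\in I_l$, and let $v$ be the ancestor of $x$ of depth $l$. Job $(x,i)$ can run on $A_x$ in time $1/r$, or on tip $x(i)$ of $S(v,i)$ in time $1$.

* **The selector.** One job can run on any of the machines $A_x$, in time $1$.

Afterwards the adversary only *closes* tree nodes. To close $v$, it releases one job for each of the $\rho$ spiders of $v$. This job can run only on the center of that spider, in time $1$.

**Lemma 1.** If the closed tree nodes have total weight less than $M$, then all jobs can be scheduled with makespan $1$.

**Proof.** Some leaf $x$ has no closed ancestor. Put the selector on $A_x$, the probes of $x$ on their tips, and every other probe $(x',i)$ on $A_{x'}$. In a spider that receives a probe, assign each edge to its end farther from that probe. In every other spider, assign each edge to its end farther from the center. This leaves free all centers needed by closing jobs. □

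Since $1+\alpha<2$, the algorithm never puts two jobs of time $1$ on the same machine. A spider has one more vertex than it has edges, so exactly one of its vertices has no edge job. We call this vertex the *hole*.

**Lemma 2.** In the algorithm's schedule, each edge job is on its end farther from the hole. A tip that holds a probe is a hole. The holes of the spiders of a closed tree node are their centers.

**Proof.** The edges at the hole are assigned to their other ends. Those vertices can take no further edge, so their remaining edges are also assigned away from the hole. The first claim follows by induction on the distance. The other two hold because a probe on a tip and a closing job each take time $1$. □

The adversary proceeds in *rounds*, one for each pass through the following loop.

```
Procedure Adversary
begin
  release the edge jobs, the probes and the selector;
  while the closed tree nodes have total weight less than M/2 do
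  begin
    let A_x be the machine that holds the selector;
    let P be the set of indices i such that probe (x,i) is not on A_x;
    let l be the largest number such that P meets I_l;
    choose a set Q of k indices in P \ I_l;
    let v be the ancestor of x of depth l, and let p be the parent of v;
    close v, and say that this round has type (p,Q);
  end;
end.
```

**Lemma 3.** Every round can be carried out, and no tree node is closed twice. The jobs can be scheduled with makespan at most $1$ at all times. Their final number $n$ satisfies $rqM\le n\le2rqM$.

**Proof.** At the start of a round Lemma 1 applies, so the load $1+(r-|P|)/r$ of $A_x$ is at most $1+\alpha$. By (1), $|P|\ge\rho+k$. Hence $Q$ exists, $l\ge1$, and $Q\subseteq I_0\cup\dots\cup I_{l-1}$. A spider of $v$ has a probe on a tip, so $v$ is not yet closed, by Lemma 2. Since $w(v)\le M/R\le M/2$, the closed weight is still less than $M$ after the round. Lemma 1 therefore applies throughout.

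The spiders of each depth have $\rho qM$ edges in total, which gives $rqM$ edge jobs. There are also $rM$ probes, one selector and fewer than $\rho M$ closing jobs. These add up to at most $2rM\le rqM$. □

For a given spider, list the positions of its hole at the starts of the rounds, and delete the entries that are not tips. A *crossing* is a pair of consecutive unequal entries in the remaining list. Let $\chi(v)$ be the total number of crossings of the spiders of $v$, and let $\Lambda$ be the total number of reassignments.

**Lemma 4.** $\Lambda\ge2\sum_v w(v)\chi(v)$.

**Proof.** Two different tips of a spider of $v$ are joined by a path of $2w(v)$ edges. By Lemma 2, each of these jobs is on different machines at the beginning and the end of a crossing between these tips. The crossings of one spider take place in nonoverlapping time intervals, and different spiders have different jobs. □

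**Lemma 5.** The number of rounds of type $(p,Q)$ is at most $1+\sum_z\chi(z)$, where $z$ ranges over the ancestors of $p$.

**Proof.** Take two successive rounds of this type, and let the selector be on $A_x$ in the first and on $A_{x'}$ in the second. The rounds close different children of $p$, so $x\ne x'$. As $|Q|=k$, some $i\in Q$ has $x(i)\ne x'(i)$.

Let $i\in I_j$. Then $j$ is at most the depth of $p$, so $x$ and $x'$ have the same ancestor $z$ of depth $j$, and $z$ is an ancestor of $p$. By Lemma 2, the hole of $S(z,i)$ is tip $x(i)$ at the start of the first round and tip $x'(i)$ at the start of the second. This spider therefore has a crossing between those two moments. Different pairs of successive rounds of type $(p,Q)$ yield different crossings. □

We can now count. A round of type $(p,Q)$ closes weight $w(p)/R$, and there are at most $K=\binom rk$ possible sets $Q$. The internal tree nodes have total weight $hM$. Those that have a given $z$ as an ancestor have total weight at most $hw(z)$. The adversary closes weight at least $M/2$, so Lemmas 5 and 4 give
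$$\frac M2\le\frac KR\sum_{p\text{ internal}}w(p)\Big(1+\sum_{z\text{ ancestor of }p}\chi(z)\Big)\le\frac{Kh}{R}\Big(M+\frac\Lambda2\Big).$$
Hence
$$\Lambda\ge M\Big(\frac{R}{Kh}-2\Big)=\Omega\big(q^{k(1+1/h)}\big).$$
By Lemma 3, $n=\Theta(q^{k+1})$. Moreover,
$$\frac{k(1+1/h)}{k+1}\ge1+\frac1h-\frac2{k+1}\ge1+\frac1h-\eta .$$
This proves our main result.

**Theorem 1.** Let $h\ge1$ be an integer, $0\le\alpha<h/(h+1)$ and $\eta>0$. Suppose that a deterministic online algorithm keeps all loads at most $1+\alpha$ whenever the optimal makespan is at most $1$. Then, for arbitrarily large $n$, there is a sequence of $n$ jobs on $O(n)$ machines, with optimal makespan $1$ and only two distinct processing times, on which the algorithm makes
$$\Omega(n^{1+1/h-\eta})$$
reassignments. The implied constants depend only on $h$, $\alpha$ and $\eta$.

In the scheduling network, this says that $\Gamma_n/C_n=\Omega(n^{1/h-\eta})$. For $h=1$ the exponent is essentially optimal, since computing a new optimal schedule after every arrival makes at most $n^2$ reassignments.

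Theorem 1.2 of [10] gives, for each fixed $\epsilon>0$, a deterministic $(2+\epsilon)$-competitive algorithm with $O(\log n)$ reassignments per job. Every constant below $2$ is less than $2-1/(h+1)$ for some $h$. Together these facts give the following.

**Corollary 1.** The infimum of the competitive ratios of deterministic online algorithms for unrelated machines that make $n^{o(1)}$ reassignments per job, amortized, is exactly $2$.

The adversary uses only the schedules that it observes. Theorem 1 therefore also holds for randomized algorithms that always obey the load bound and face an adaptive adversary. We make no claim about oblivious adversaries.

## 5 An Algorithm Just Above One Packet

We return to arbitrary networks. Fix rational $\epsilon,\delta\in(0,1]$. Put $D'(v)=0$ if $v$ is plain and $D'(v)=D(v)$ otherwise, and define
$$\bar u(a)=\lceil(1+\epsilon)u(a)\rceil,\qquad L(v)=(1+\epsilon)b(v)+\epsilon D'(v),\qquad\theta(a)=\delta c(a)/3.$$

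The algorithm keeps labels $y(v)\ge0$, with $y(s)=0$. Every label starts at zero. The *tension* of an arc $a=(v,w)$ is
$$\tau_y(a)=y(v)-\gamma(a)y(w)-c(a).$$
By the definition of excess, every flow $g$ satisfies
$$\sum_v y(v)e_g(v)=\sum_v y(v)d(v)-\sum_a\tau_y(a)g(a)-c(g).\tag{2}$$

Let $g$ be integral with $0\le g\le\bar u$. We call the pair $(g,y)$ *balanced* if the following two conditions hold.

* **(A)** If $g(a)<\bar u(a)$ then $\tau_y(a)\le3\theta(a)$. If $g(a)>0$ then $\tau_y(a)\ge0$.
* **(B)** $e_g(v)\ge0$ for all $v$. If $y(v)>0$ then $e_g(v)\ge L(v)$.

The initial pair is balanced. An arrival preserves balance, because no excess decreases and every new arc has zero flow and negative tension. A node $v\ne s$ is *active* if $e_g(v)\ge L(v)+D(v)$.

**Lemma 6.** If $(g,y)$ is balanced at time $t$, then

(i) $c(g)\le(1+\delta)C_t$;

(ii) $y(v)D(v)\le2C_t$ for every active node $v$;

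(iii) $\sum_v y(v)\big(d(v)+D'(v)\big)\le4C_t/\epsilon$.

**Proof.** Let $f$ be a feasible flow of cost $C_t$, and let $\lambda\in\{1,1+\epsilon\}$, so that $\lambda f\le\bar u$. On every arc,
$$\tau_y(a)\big(\lambda f(a)-g(a)\big)\le\lambda\delta c(a)f(a).$$
Indeed, if $\tau_y(a)>3\theta(a)$ then $g(a)=\bar u(a)$, and if $\tau_y(a)<0$ then $g(a)=0$. In both cases the left side is nonpositive. Otherwise $0\le\tau_y(a)\le\delta c(a)$, and the inequality is immediate.

Subtracting $\lambda$ times (2) for $f$ from (2) for $g$ now gives
$$(\lambda-1)\sum_v y(v)d(v)+\sum_v y(v)\big(e_g(v)-\lambda e_f(v)\big)+c(g)\le\lambda(1+\delta)C_t.$$
Take $\lambda=1$. By (B) and $e_f(v)\le b(v)\le L(v)$, every term on the left is nonnegative, and the term of an active node is at least $y(v)D(v)$. This proves (i) and (ii).

Take $\lambda=1+\epsilon$. Then $e_g(v)-\lambda e_f(v)\ge\epsilon D'(v)$ whenever $y(v)>0$, and (iii) follows. □

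An *update of width* $\kappa$ replaces a balanced pair $(g^0,y^0)$ by a balanced pair $(g,y)$ such that:

* **(C)** $y\ge y^0$, and $e_g(v)\le L(v)+\kappa D'(v)$ for all $v$.
* **(D)** If $g(a)>g^0(a)$ then $\tau_y(a)\ge2\theta(a)$. If $g(a)<g^0(a)$ then $\tau_y(a)\le\theta(a)$.

Only the outcome of an update is implemented. Intermediate flows used in computing it incur no recourse, and they may have large excesses.

**Lemma 7.** If every arrival is followed by an update of width $\kappa\ge1$, then $\Gamma_t\le24\kappa C_t/(\epsilon\delta)$ for all $t$.

**Proof.** Let $y_i$, $d_i$ and $e_i$ be the labels, supplies and excesses after the $i$th update. Write $\Gamma_t=\Gamma^++\Gamma^-$, where $\Gamma^+$ accounts for increases of flow and $\Gamma^-$ for decreases. Then $\Gamma^+-\Gamma^-=c(g_t)\ge0$. Put
$$Z=\sum_{i=1}^t\sum_a\tau_{y_i}(a)\big(g_i(a)-g_{i-1}(a)\big).$$
Condition (D) gives
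$$Z\ge\frac\delta3(2\Gamma^+-\Gamma^-)\ge\frac\delta6\,\Gamma_t.$$

For an upper bound, apply (2) with the labels $y_i$ to $(g_i,d_i)$ and to $(g_{i-1},d_{i-1})$, subtract, and sum over $i$. This yields
$$Z=\sum_v\sum_{i=1}^t y_i(v)\big(d_i(v)-d_{i-1}(v)\big)+\sum_v\sum_{i=1}^t y_i(v)\big(e_{i-1}(v)-e_i(v)\big)-c(g_t).$$
Labels and supplies never decrease, so the first double sum is at most $\sum_v y_t(v)d_t(v)$.

In the second, fix $v$ and suppress it from the notation. Since $y_0=0$,
$$\sum_{i=1}^t y_i(e_{i-1}-e_i)=\sum_{i=1}^t(y_i-y_{i-1})(e_{i-1}-L)-y_t(e_t-L)\le\kappa D'y_t,$$
by (C) and (B). Lemma 6(iii) now gives $Z\le4\kappa C_t/\epsilon$. □

It remains to compute an update of width $1$. We use push and relabel steps in the manner of Goldberg and Tarjan [6] and of Tseng and Bertsekas [16]. The tolerances depend on how the current flow $g$ compares with the flow $g^0$ at the start of the update:
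$$\mathrm{hi}(a)=\begin{cases}\theta(a)&\text{if }g(a)<g^0(a),\\3\theta(a)&\text{if }g^0(a)\le g(a)<\bar u(a),\\+\infty&\text{if }g(a)=\bar u(a),\end{cases}\qquad\mathrm{lo}(a)=\begin{cases}2\theta(a)&\text{if }g(a)>g^0(a),\\0&\text{if }0<g(a)\le g^0(a),\\-\infty&\text{if }g(a)=0.\end{cases}$$
We maintain
$$\mathrm{lo}(a)\le\tau_y(a)\le\mathrm{hi}(a)\quad\text{for all }a\in E.\tag{3}$$
These inequalities imply (A) and (D). When $g=g^0$, they are equivalent to (A).

```
Procedure Push-Packets
begin
  set g0 ← g;
  while some node v is active do
  begin
    raise y(v) as far as (3) permits (possibly by zero);
    if an arc a leaving v has tension hi(a) then
      set g(a) ← g(a) + 1
    else
      choose an arc a entering v with tension lo(a) and set g(a) ← g(a) − 1;
  end;
end.
```

**Lemma 8.** At time $t$, Procedure Push-Packets performs an update of width $1$ in
$$O\Big(\sum_a\bar u(a)\Big(1+\frac{C_t}{\delta c(a)}\Big)\Big)$$
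iterations.

**Proof.** We first check that (B) and (3) are preserved. Only labels of active nodes are raised. A push lowers the excess of $v$ by at most $D(v)$, so that it remains at least $L(v)$, and it raises the excess at the other end of the arc. Thus (B) persists.

Raising $y(v)$ increases the tensions of arcs leaving $v$ and decreases those of arcs entering $v$. By Lemma 6(ii) the raise is finite, so one of these tensions reaches its bound and a push is possible.

Before a forward push the tension equals $\mathrm{hi}(a)$, which is $\theta(a)$ or $3\theta(a)$. Afterwards $\mathrm{hi}(a)$ has not decreased, and $\mathrm{lo}(a)=\tau_y(a)-\theta(a)$. Symmetrically, after a backward push $\mathrm{lo}(a)$ has not increased, and $\mathrm{hi}(a)=\tau_y(a)+\theta(a)$. Thus (3) persists.

Next we count the pushes on an arc $a=(v,w)$. If a backward push is followed by a forward push, the tension rises by $\theta(a)$ in between, and so $y(v)$ rises by at least $\theta(a)$. Since $D(v)\ge1$, Lemma 6(ii) shows that $y(v)\le2C_t$ after every raise. There are therefore at most $2C_t/\theta(a)$ such reversals. A run of pushes in one direction has length at most $\bar u(a)$, and the bound on the iterations follows.

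At termination, $e_g(v)<L(v)+D(v)$ for all $v$. At a plain node the excess is then a nonnegative integer less than $1$, so it is zero. Hence (C) holds. □

Lemmas 6(i), 7 and 8 together give the following.

**Theorem 2.** Let $\epsilon,\delta\in(0,1]$ be rational, and suppose that a feasible fractional flow exists at all times. There is a deterministic online algorithm, with pseudo-polynomial running time, whose integral flows satisfy the following at every time $t$:

(i) $g_t(a)\le\lceil(1+\epsilon)u(a)\rceil$ on every arc;

(ii) $e_{g_t}(v)=0$ at plain nodes, and $0\le e_{g_t}(v)<(1+\epsilon)\big(b(v)+D(v)\big)$ at all other nodes $v\ne s$;

(iii) $c(g_t)\le(1+\delta)C_t$;

(iv) $\Gamma_t\le24C_t/(\epsilon\delta)$.

On the networks of Section 4, taking $\delta=1$ gives loads below $2+2\epsilon$ and $\Gamma_n/C_n=O(1/\epsilon)$, and the bound in Lemma 8 is polynomial. The best achievable value of $\Gamma_n/C_n$ thus drops from a power of $n$ to a constant as the allowance passes one packet.

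## 6 A Polynomial-Time Alternative

When capacities are large or costs vary widely, moving one packet at a time may be too slow. With width $2$, an update can instead be computed by linear programming and one rounding step. The rounding extends the sorting argument of Shmoys and Tardos [15] to nodes that have both entering and leaving arcs.

**Lemma 9.** Given a flow $x$, one can find in polynomial time an integral flow $g$ such that $\lfloor x(a)\rfloor\le g(a)\le\lceil x(a)\rceil$ for all $a$, and $|e_g(v)-e_x(v)|<D(v)$ for all $v\ne s$.

**Proof.** At each node $v$, including $s$, give an entering arc $a$ the size $\gamma(a)$ and a leaving arc the size $1$. List the incident arcs $a_1,\dots,a_j$ so that their sizes satisfy $\sigma_1\ge\dots\ge\sigma_j$, and put $\sigma_{j+1}=0$. Let $F_i(x)$ be the sum of $x$ over the entering arcs among $a_1,\dots,a_i$, minus its sum over the leaving ones. For $v\ne s$,
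$$e_x(v)=d(v)+\sum_{i=1}^j(\sigma_i-\sigma_{i+1})F_i(x).$$

Replace $v$ by a path $v_1,\dots,v_j,o$, where $o$ is one new node shared by all the paths, and attach $a_i$ to $v_i$. Ignore the gains, and put the possibly negative value $F_i(x)$ on the path arc leaving $v_i$. Flow is conserved at every $v_i$, and hence also at $o$. We have obtained an ordinary circulation.

By the integrality theorem for circulations, one maximum flow computation rounds each of its values up or down while preserving conservation. The resulting $g$ has $|F_i(g)-F_i(x)|<1$ for all $i$. Therefore $|e_g(v)-e_x(v)|<D(v)$, since the coefficients $\sigma_i-\sigma_{i+1}$ are nonnegative and sum to at most $D(v)$. □

Let $(g^0,y^0)$ be the balanced pair just after an arrival. For each arc, let $\phi_a$ be a continuous convex function on $[0,\bar u(a)]$ with slope $-\tau_{y^0}(a)$ to the left of $g^0(a)$ and slope $3\theta(a)-\tau_{y^0}(a)$ to the right of it. By (A), $g^0(a)$ minimizes $\phi_a$. Consider the problem
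$$\min\Big\{\sum_a\phi_a(x(a)):\ 0\le x\le\bar u,\ \ e_x(v)\le L(v)+D'(v)\text{ for all }v\Big\}.\tag{4}$$
Splitting each variable at its breakpoint makes this a linear program. Every feasible flow satisfies its constraints, so it has an optimal solution.

```
Procedure Solve-and-Round
begin
  among the optimal solutions of (4), find an x that minimizes Σ_a |x(a) − g0(a)|;
  let z ≥ 0 be the multipliers of the node constraints
    in a basic optimal dual solution of (4), with z(s) = 0;
  set y ← y0 + z, and obtain g from x by Lemma 9;
end.
```

**Lemma 10.** Procedure Solve-and-Round performs an update of width $2$.

**Proof.** By Lagrangian optimality, $x(a)$ minimizes on $[0,\bar u(a)]$ the function with slopes $-\tau_y(a)$ and $3\theta(a)-\tau_y(a)$ on the two sides of $g^0(a)$. Consequently:

* $x(a)<\bar u(a)$ implies $\tau_y(a)\le3\theta(a)$, and $x(a)>0$ implies $\tau_y(a)\ge0$;
* $x(a)>g^0(a)$ implies $\tau_y(a)\ge3\theta(a)$, and $x(a)<g^0(a)$ implies $\tau_y(a)\le0$.

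The numbers $0$, $g^0(a)$ and $\bar u(a)$ are integers. If $g(a)$ satisfies one of these four strict inequalities, then so does $x(a)$. This proves (A) and (D).

Call $v$ *tight* if $e_x(v)=L(v)+D'(v)$. Say that $v$ *sends* if $x>g^0$ on an arc leaving $v$, or $x<g^0$ on an arc entering $v$. We claim that a node that sends is tight. If it were not, we could move $x$ slightly toward $g^0$ on that arc. This would raise the excess of $v$, lower the excess at the other end, and not increase the objective of (4), contrary to the choice of $x$.

A node that does not send has $e_x(v)\ge e_{g^0}(v)\ge0$, where all excesses refer to the current supplies. It also has $e_g(v)\ge e_{g^0}(v)$, because rounding does not reverse the sign of any change. There are now three cases.

If $v$ is plain, then $L(v)+D'(v)=0$, so $e_x(v)=0$ whether or not $v$ sends. By Lemma 9 and integrality, $e_g(v)=0$.

If $v$ is tight and not plain, Lemma 9 gives $L(v)<e_g(v)<L(v)+2D(v)$.

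If $v$ is not tight, then $z(v)=0$ and $v$ does not send. Its label is unchanged and its excess has not decreased, so (B) persists. Lemma 9 again gives $e_g(v)<L(v)+2D(v)$.

Thus (B) and (C) hold at every node. □

The old labels occur only in the objective of (4). Hence $z$ is obtained from a linear system whose matrix does not depend on them and whose right side is affine in them. By Cramer's rule, an update multiplies the common denominator of the labels, and a bound on their magnitude, by a number whose length is polynomial in the size of the network data. The labels therefore keep polynomial length, and Lemmas 6(i), 7 and 10 give our last result.

**Theorem 3.** Under the assumptions of Theorem 2, there is a deterministic polynomial-time online algorithm whose integral flows satisfy parts (i) and (iii) of that theorem, have zero excess at plain nodes, and satisfy
$$0\le e_{g_t}(v)<(1+\epsilon)b(v)+(2+\epsilon)D(v)$$
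at all other nodes $v\ne s$. Its recourse satisfies $\Gamma_t\le48C_t/(\epsilon\delta)$.

## 7 Conclusions

In excess scaling, the remainders left at the nodes are a temporary device. For indivisible flows maintained online, their permitted size decides how much rerouting is needed. Any fixed allowance below one packet lets an adversary force polynomial amortized recourse on a deterministic algorithm. Slightly more than one packet, with slightly relaxed capacities and storage limits, permits recourse proportional to the optimal cost.

Several questions remain. We have not shown that the exponent $1/h$ in Theorem 1 is best possible for $h\ge2$, and our results do not determine the recourse needed at ratio exactly $2$. We do not know whether randomization allows a ratio below $2$ with subpolynomial recourse against an oblivious adversary. Finally, it would be useful to achieve the allowance of Theorem 2 in polynomial time for all networks.
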